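# Second order analysis with two norms: a short proof by penalizing the second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a $C^2$ functional on a convex subset of a Banach space that is continuously embedded in a Hilbert space. The derivatives are assumed to extend to the Hilbert space, and the second derivative to satisfy a lower semicontinuity condition and a Legendre type condition along sequences. By a theorem of Casas and Tröltzsch, a stationary point at which the second derivative is positive on the nonzero critical directions satisfies a quadratic growth condition in a neighborhood for the Hilbert norm. We derive this theorem from one inequality, in which the first derivative penalizes the second. The proof takes a few lines and does not need their continuity hypothesis on the first derivative. The same inequality yields local uniqueness of the stationary point and coercivity on an extended cone, with no further limit argument.

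**AMS subject classifications.** 90C48, 49K27, 49K20

**Key words.** Second order optimality conditions, quadratic growth, two-norm discrepancy, Finsler's lemma, optimal control

## 1. Introduction

Second order sufficient conditions are the usual means of showing that a stationary point of a nonconvex problem is a local solution. The quadratic growth they provide is also the starting point of many stability and error estimates. In this paper, we give a short proof of the abstract theorem of Casas and Tröltzsch [2, Theorem 2.3], which supplies such conditions for the optimal control of partial differential equations.

In finite dimensions, sufficiency rests on two facts: the unit sphere is compact, and the remainder of the second order Taylor expansion is small. Both can fail in function spaces. Unit vectors may converge weakly to zero, and the following example shows what can happen to the remainder.

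**Example 1.1.** *On $\mathcal K=\{u\in L^\infty(0,1): |u|\le 1 \text{ a.e.}\}$, consider the problem*

$$
(\mathrm{Ex})\qquad \min_{u\in\mathcal K}\ J(u)=\int_0^1 (u^2+u^4)\,dt-3\Big(\int_0^1u\,dt\Big)^3 .
$$

*The functional is of class $C^2$ in $L^\infty(0,1)$. At $\bar u\equiv0$ we have $J'(\bar u)=0$ and $J''(\bar u)v^2=2\|v\|_{L^2}^2$. For the characteristic functions $u_k=\chi_{(0,1/k)}$, however,*

$$
J(u_k)-J(\bar u)-\frac12J''(\bar u)u_k^2=\frac1k-\frac3{k^3},\qquad \|u_k\|_{L^2}^2=\frac1k .
$$

*Thus the remainder is not $o(\|u-\bar u\|_{L^2}^2)$. Nevertheless, $\bar u$ is a strict local solution in the sense of $L^2(0,1)$; see Example 2.3.*

Here $J$ is smooth in one norm and $J''(\bar u)$ is coercive in a weaker one. This is the two-norm discrepancy, whose study goes back to Ioffe [11]. The classical results give optimality only in a neighborhood for the stronger norm.

Casas and Tröltzsch obtained a neighborhood for the weaker norm under three hypotheses along sequences: a continuity condition on $J'$, a lower semicontinuity condition on $J''$, and a Legendre type condition on $J''$. They start from a sequence that violates quadratic growth and take a weak limit of its normalized increments. A first order expansion and the hypothesis on $J'$ show that this limit is critical. A second order expansion shows that it is zero, and the Legendre condition then gives a contradiction. Two more proofs by contradiction establish local uniqueness of the stationary point [2, Corollary 2.6] and coercivity on an extended cone [2, Theorem 2.7]. Proofs along these lines remain in use; see, for instance, [4, 8].

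The shortest related proof known to us is due to Christof and Wachsmuth [3, Theorem 4.4]. It uses a single expansion and allows curved admissible sets. However, it assumes that the Taylor remainder is small in the norm in which growth is measured. It therefore does not cover Example 1.1, which satisfies all the hypotheses of [2]. A variant with two norms is indicated without proof in [3, Remark 4.6].

Our approach is to keep the values of $J$ out of the limit process. Under the hypotheses of [2], without the one on $J'$, we show that there is an $\varepsilon>0$ with

$$
J''(u)v^2+\frac1\varepsilon\,\|v\|_2\,J'(\bar u)v\ \ge\ \varepsilon\|v\|_2^2 \tag{1.1}
$$

for all tangent directions $v$ and all admissible $u$ with $\|u-\bar u\|_2\le\varepsilon$. The proof still uses a weak limit, but it involves no expansion and no difference quotient. Each of the three results of [2] just mentioned then follows by one substitution into (1.1).

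The idea of penalization is classical. By the lemma of Finsler [9] and Debreu [6], a quadratic form that is positive definite on the null space of a linear constraint becomes positive definite everywhere when a large penalty is added. Hestenes [10] treated Legendre forms in Hilbert space. Inequality (1.1) is a version of this lemma on a cone, with a moving base point. It is also related to the condition of Maurer and Zowe [12], who assume coercivity on an extended cone, and to the work of Domínguez Corella, Jork and Veliov [7], who assume a lower bound for the sum of the first and second variations. To our knowledge, (1.1) has not been used before to prove the results of [2].

The abstract results are proved in §2, using nothing beyond Taylor's formula and the basic properties of weak convergence in Hilbert space. In §3, which is not needed for §2, we verify the hypotheses on $J''$ for second derivatives of the form that occurs in optimal control. There, expanding a square replaces the application of Egorov's theorem in [2].

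## 2. The abstract problem with two norms

Let $U_\infty$ be a Banach space that is continuously embedded in a Hilbert space $U_2$, whose norm is denoted by $\|\cdot\|_2$. Let $\mathcal K\subset U_\infty$ be nonempty and convex, let $\mathcal A\supset\mathcal K$ be open in $U_\infty$, and let $J:\mathcal A\to\mathbb R$. We study the problem

$$
(\mathrm P)\qquad \min_{u\in\mathcal K}J(u).
$$

We fix $\bar u\in\mathcal K$, write $B_2(\bar u;\varepsilon)=\{u\in U_2:\|u-\bar u\|_2\le\varepsilon\}$, and make two assumptions.

**(A1)** *$J$ is of class $C^2$ in the sense of $U_\infty$. For each $u\in\mathcal K$, the derivatives $J'(u)$ and $J''(u)$ extend to a continuous linear form and a continuous bilinear form on $U_2$, denoted in the same way.*

**(A2)** *If $u_k\in\mathcal K$, $\|u_k-\bar u\|_2\to0$ and $v_k\rightharpoonup v$ in $U_2$, then*

$$
\liminf_{k\to\infty}J''(u_k)v_k^2\ \ge\ J''(\bar u)v^2 , \tag{2.1}
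$$

*and, for some $\Lambda>0$,*

$$
\liminf_{k\to\infty}J''(u_k)v_k^2\ \ge\ \Lambda\liminf_{k\to\infty}\|v_k\|_2^2\qquad\text{if } v=0 . \tag{2.2}
$$

These are the assumptions of [2], except that [2] also requires, for the same sequences,

$$
J'(u_k)v_k\to J'(\bar u)v. \tag{2.3}
$$

We do not assume (2.3).

The tangent cone and the critical cone at $\bar u$ are

$$
T_{\bar u}=cl_2\{\lambda(u-\bar u):\lambda>0,\ u\in\mathcal K\},\qquad
C_{\bar u}=\{v\in T_{\bar u}:J'(\bar u)v=0\},
$$

where $cl_2$ denotes the closure in $U_2$. Since $\mathcal K$ is convex, the closed cone $T_{\bar u}$ is convex, hence weakly closed.

A point $\tilde u\in\mathcal K$ is called *stationary* if $J'(\tilde u)(u-\tilde u)\ge0$ for all $u\in\mathcal K$. Every local solution of (P) has this property. If $\bar u$ is stationary, then (A1) gives

$$
J'(\bar u)v\ge0\qquad\forall v\in T_{\bar u}. \tag{2.4}
$$

For the necessary second order conditions we refer to [1, §3.2]. We turn to the sufficient ones. Assertion (2.7) below is the conclusion of [2, Theorem 2.3].

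**Theorem 2.1.** *Assume (A1) and (A2). Let $\bar u$ be stationary, and let*

$$
J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{2.5}
$$

*Then there is an $\varepsilon>0$ such that every $u\in\mathcal K\cap B_2(\bar u;\varepsilon)$ satisfies*

$$
J''(u)v^2+\frac1\varepsilon\,\|v\|_2\,J'(\bar u)v\ \ge\ \varepsilon\|v\|_2^2\qquad\forall v\in T_{\bar u} \tag{2.6}
$$

*and*

$$
J(u)\ \ge\ J(\bar u)+\frac\varepsilon2\|u-\bar u\|_2^2 . \tag{2.7}
$$

*Proof.* If (2.6) fails for every $\varepsilon=1/k$, then by homogeneity and (2.4) there are $u_k\in\mathcal K\cap B_2(\bar u;1/k)$ and unit vectors $v_k\in T_{\bar u}$ with

$$
0\ \le\ k\,J'(\bar u)v_k\ <\ \frac1k-J''(u_k)v_k^2 . \tag{2.8}
$$

Let $k\to\infty$ along a subsequence for which $v_k\rightharpoonup v\in T_{\bar u}$. By (2.1), the right side of (2.8) is bounded above, so $J'(\bar u)v=\lim J'(\bar u)v_k=0$ and $v\in C_{\bar u}$. Hence $\liminf J''(u_k)v_k^2>0$, by (2.1) and (2.5) if $v\ne0$, and by (2.2) if $v=0$. The right side of (2.8) is then eventually negative, which is impossible. This proves (2.6).

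For $u\in\mathcal K\cap B_2(\bar u;\varepsilon)$, put $v=u-\bar u$. Taylor's formula gives a point $\hat u\in[\bar u,u]\subset\mathcal K\cap B_2(\bar u;\varepsilon)$ with

$$
2\big(J(u)-J(\bar u)\big)=J''(\hat u)v^2+2J'(\bar u)v .
$$

Since $J'(\bar u)v\ge0$ and $\|v\|_2/\varepsilon\le 1$, the right side is at least $\varepsilon\|v\|_2^2$ by (2.6). $\square$

**Remark 2.2.** *In [2], hypothesis (2.3) and the first order expansion serve to show that the weak limit is critical. Here this is done by the factor $k$ in (2.8). The observation that a lower bound on the second order term forces criticality is also used in the proof of [3, Theorem 4.4]. The distinction between $v\neq0$ and $v=0$ is the customary one for Legendre forms [1, 2, 10].*

*Taking $u=\bar u$ and $v\in C_{\bar u}$ in (2.6) gives back (2.5). Thus, at a stationary point satisfying (A1) and (A2), the penalized inequality is equivalent to the second order condition.*

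The next example shows that (2.3) does not follow from the other assumptions.

**Example 2.3.** *Let $U_\infty=L^\infty(0,1)$ and $U_2=L^2(0,1)$, and take $J$ and $\bar u\equiv0$ from Example 1.1. Then*

$$
J'(u)v=\int_0^1(2u+4u^3)v\,dt-9\Big(\int_0^1u\,dt\Big)^2\int_0^1v\,dt,
$$

$$
J''(u)v^2=\int_0^1(2+12u^2)v^2\,dt-18\Big(\int_0^1u\,dt\Big)\Big(\int_0^1v\,dt\Big)^2\ \ge\ (2-18\|u\|_2)\|v\|_2^2 .
$$

*Hence (A1), (A2) with $\Lambda=2$, and (2.5) hold for every convex set $\mathcal K\subset L^\infty(0,1)$ containing $\bar u$, and Theorem 2.1 applies.*

*On the set $\mathcal K$ of Example 1.1 we have $|J'(u)v|\le(6\|u\|_2+9\|u\|_2^2)\|v\|_2$, so (2.3) holds as well. For $\mathcal K=L^\infty(0,1)$ it fails. Indeed, $u_k=k^{1/3}\chi_{(0,1/k)}$ and $v_k\equiv1$ satisfy $\|u_k\|_2\to0$ and $J'(u_k)v_k\to4$, whereas $J'(\bar u)=0$.*

We now obtain [2, Corollary 2.6] and [2, Theorem 2.7], again without (2.3).

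**Corollary 2.4.** *With the hypotheses and the number $\varepsilon$ of Theorem 2.1,*

$$
J'(u)(u-\bar u)\ \ge\ \varepsilon\|u-\bar u\|_2^2\qquad\forall u\in\mathcal K\cap B_2(\bar u;\varepsilon).
$$

*In particular, $\bar u$ is the only stationary point in $\mathcal K\cap B_2(\bar u;\varepsilon)$.*

*Proof.* Put $v=u-\bar u$. By the mean value theorem, $J'(u)v=J''(\hat u)v^2+J'(\bar u)v$ for some $\hat u\in[\bar u,u]$. This is at least $\varepsilon\|v\|_2^2$ by (2.4) and (2.6), since $\|v\|_2\le\varepsilon$. If $u$ is stationary, then also $J'(u)v\le0$, so $v=0$. $\square$

**Corollary 2.5.** *With the hypotheses and the number $\varepsilon$ of Theorem 2.1, put $\tau=\varepsilon^2/2$ and $E^\tau_{\bar u}=\{v\in T_{\bar u}:|J'(\bar u)v|\le\tau\|v\|_2\}$. Then*

$$
J''(u)v^2\ \ge\ \frac\varepsilon2\|v\|_2^2\qquad\forall v\in E_{\bar u}^\tau,\quad\forall u\in\mathcal K\cap B_2(\bar u;\varepsilon).
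$$

*Proof.* For $v\in E^\tau_{\bar u}$, the penalty term in (2.6) is at most $\frac\varepsilon2\|v\|_2^2$. $\square$

**Remark 2.6.** *In the proof of (2.6), the inclusion $u_k\in\mathcal K$ is needed only to apply (A1) and (A2). If these assumptions hold with $\mathcal A$ in place of $\mathcal K$, then (2.6) and Corollary 2.5 hold, for some $\varepsilon>0$, for all $u\in\mathcal A\cap B_2(\bar u;\varepsilon)$. This is the extension noted in [2, Remark 2.8].*

## 3. Application. Control problems with a Legendre–Clebsch condition

Let $(X,\Sigma,\mu)$ be a finite measure space, and take $U_\infty=L^\infty(X)$ and $U_2=L^2(X)$. In the control problems of [2], the second derivative consists of a weighted square of the direction and of terms that contain the linearized state. We describe this structure by two assumptions, made in addition to (A1).

**Assumption (C1).** There are constants $0<\Lambda\le M$ such that, for all $u\in\mathcal K$ and $v\in L^2(X)$,

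$$
J''(u)v^2=\int_X g_u\,v^2\,d\mu+R(u,v),
$$

where $g_u$ is measurable and $\Lambda\le g_u\le M$ a.e. in $X$.

**Assumption (C2).** If $u_k\in\mathcal K$, $\|u_k-\bar u\|_2\to0$ and $v_k\rightharpoonup v$ in $L^2(X)$, then $g_{u_k}\to g_{\bar u}$ in $L^1(X)$ and $R(u_k,v_k)\to R(\bar u,v)$.

Both parts of (A2) then follow from one estimate. Its proof is the supporting line argument from the direct method of the calculus of variations; see, e.g., [5].

**Proposition 3.1.** *Assume (A1), (C1) and (C2). For all sequences as in (C2),*

$$
\liminf_{k\to\infty}J''(u_k)v_k^2\ \ge\ J''(\bar u)v^2+\Lambda\liminf_{k\to\infty}\|v_k-v\|_2^2 . \tag{3.1}
$$

*In particular, (A2) holds.*

*Proof.* Write $g_k=g_{u_k}$ and $g=g_{\bar u}$. Since $|g_k-g|\le M$, we have for every $N>0$

$$
\|(g_k-g)v\|_2^2\le MN^2\|g_k-g\|_{L^1(X)}+M^2\int_{\{|v|>N\}}v^2\,d\mu .
$$

Letting first $k$ and then $N$ tend to infinity shows that $g_kv\to gv$ strongly in $L^2(X)$. Expanding the square in $g_k(v_k-v)^2\ge\Lambda(v_k-v)^2$ gives

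$$
\int_X g_kv_k^2\,d\mu\ \ge\ \int_X (g_kv)(2v_k-v)\,d\mu+\Lambda\|v_k-v\|_2^2 .
$$

As $2v_k-v\rightharpoonup v$, the integral on the right tends to $\int_Xgv^2\,d\mu$. Adding $R(u_k,v_k)\to R(\bar u,v)$ yields (3.1). Dropping the last term of (3.1) gives (2.1), and the case $v=0$ is (2.2). $\square$

Combining Proposition 3.1 with Theorem 2.1 and Corollaries 2.4 and 2.5, we obtain the following.

**Corollary 3.2.** *Assume (A1), (C1) and (C2), and let $\bar u$ be a stationary point satisfying (2.5). Then there is an $\varepsilon>0$ such that*

$$
J(u)\ \ge\ J(\bar u)+\frac\varepsilon2\|u-\bar u\|_{L^2(X)}^2\qquad\forall u\in\mathcal K\cap B_2(\bar u;\varepsilon).
$$

*Moreover, $\mathcal K\cap B_2(\bar u;\varepsilon)$ contains no other stationary point, and the estimate of Corollary 2.5 holds.*

**Remark 3.3.** *In the Neumann and parabolic problems of [2, §§3 and 5], $g_u$ is the second derivative of the cost integrand with respect to the control, and $g_u\ge\Lambda$ is the Legendre–Clebsch condition. In the Dirichlet problem of [2, §4], $g_u$ is the constant Tikhonov parameter. For these problems, (A1) and (C2) come from the regularity theory of the state equations, which we neither change nor reprove. Two steps of the verification in [2] are no longer needed: the proof of (2.3), and the passage through Egorov's theorem in [2, Lemma 3.5].*
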